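# Multicriteria Global Cuts Behind the Pareto Front: Linear and Near-Linear Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected graph with $n$ nodes and a fixed number $k$ of nonnegative edge cost functions has polynomially many non-dominated cuts, provided no cut has all its costs zero. We ask how fast the count grows behind the Pareto front. We prove that only $O(\ell\, n^{2k+3})$ cuts ever rank, with positive cost, among the $\ell$ cheapest for a nonnegative combination of the criteria. We also prove that at most $\ell^{1+\varepsilon}n^{O(k^2/\varepsilon^2)}$ cuts are dominated by fewer than $\ell$ others, for every $0<\varepsilon\le1$. Both bounds hold even for exponentially large $\ell$, and no bound can be sublinear in $\ell$. With larger powers of $n$, the first result extends to signed criteria whose combination is nonnegative, and both extend to hypergraphs of fixed rank.

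## 1 Introduction

We study the global cuts of a graph that are close to optimal with respect to several criteria. Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and $m$ edges, and let $c^1,\dots,c^k:E\to\mathbb R_+$ be cost functions. For $X\subseteq V$, let $\delta(X)$ be the set of edges crossed by $X$, and put $c^i(X)=c^i(\delta(X))$. A *cut* is a nonempty proper subset of $V$, identified with its complement. We assume that no cut has all $k$ costs equal to zero.

A cut $Y$ *dominates* a cut $X$ if $c^i(Y)\le c^i(X)$ for all $i$, with at least one strict inequality. For $\mu\in\mathbb R^k_+$, write $c_\mu=\sum_i\mu_ic^i$. Given an integer $\ell\ge1$, we consider two families:

1. $\mathcal S_\ell$ consists of the cuts $X$ such that, for some $\mu\in\mathbb R^k_+$, we have $c_\mu(X)>0$ and fewer than $\ell$ cuts are strictly cheaper than $X$ under $c_\mu$.
2. $\mathcal D_\ell$ consists of the cuts that are dominated by fewer than $\ell$ cuts.

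Thus $\mathcal S_1$ is the family of parametric minimum cuts of positive cost, and $\mathcal D_1$ is the family of Pareto optimal cuts. Larger values of $\ell$ matter when a ranked list of solutions is wanted, or when some solutions may be rejected for reasons outside the model.

The case $\ell=1$ has been studied at length. Improving on Mulmuley [16], Aissi, Mahjoub, McCormick and Queyranne [1] bound the parametric complexity for two criteria by $O(n^3)$ and the number of non-dominated points by $O(n^7)$. They also treat signed criteria and hypergraphs of fixed rank (see also [2]). Karger [14] proves $|\mathcal S_1|=O(n^{k+1})$. Beideman, Chandrasekaran and Xu [3] prove $|\mathcal D_1|=O(n^{3k-1})$, also for hypergraphs of fixed rank. For unbounded rank, Chandrasekaran, Chekuri and Zhu [6] give a quasi-polynomial time algorithm.

These results do not by themselves bound $\mathcal S_\ell$ or $\mathcal D_\ell$. In a general point set, one point can be the sole dominator of arbitrarily many others. Moreover, the family of all cuts contains the parametric minimum $s$–$t$ cuts, which can be exponentially numerous [5].

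For a single criterion, Vazirani and Yannakakis [18] list the cuts in order of cost with polynomial delay. They also show that polynomially many cuts attain the $j$th smallest cost when $j$ is fixed. There are $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum [15], and the best exponents are now known [7]. However, the $\ell$th cheapest cut may cost arbitrarily more than the minimum. We know of no earlier study of the growth of $\mathcal S_\ell$ or $\mathcal D_\ell$ with $\ell$.

In this paper we show, for fixed $k$, that
$$|\mathcal S_\ell|=O(\ell\,n^{2k+3})\qquad\text{and}\qquad|\mathcal D_\ell|\le\ell^{1+\varepsilon}n^{O(k^2/\varepsilon^2)}\quad(0<\varepsilon\le1).$$
In particular, there can be exponentially many parametric minimum $s$–$t$ cuts of positive cost only if most of them lie behind exponentially many cheaper global cuts. Our concern is the dependence on $\ell$; for $\ell=1$ the bounds of [3,14] are better. We do not know whether $\varepsilon$ can be removed.

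Section 2 proves the two bounds and derives enumeration algorithms. Section 3 treats signed criteria and hypergraphs.

## 2 Complexity and Algorithms for Graphs

We view the subsets of $V$ as a vector space over $\mathbb F_2$, with symmetric difference as addition. Loops created by contractions are deleted. The lemmas of this section apply to every graph with at most $n$ nodes and nonnegative costs.

### 2.1 Parametric Complexity of the $\ell$ Cheapest Cuts

**Theorem 1** *For fixed $k$ and every $\ell\ge1$, we have $|\mathcal S_\ell|=O(\ell\,n^{2k+3})$.*

For a single cost function $c$, let $N(t)$ and $N^<(t)$ count the subsets $X\subseteq V$ with $c(X)\le t$ and $c(X)<t$, respectively. The sets $\emptyset$ and $V$ are included. The main step is to show that $N$ has no large jumps.

**Lemma 1** *For every $t>0$, we have $N((1+1/n)t)\le n^4N^<(t)$.*

At the minimum cut value this is a weak form of the $\binom n2$ bound of Dinitz, Karzanov and Lomonosov [8]. For stars, where cuts are knapsack solutions, an inequality of this kind was used by Dyer [9]. Our proof follows the random contraction algorithm [15], but measures progress by the fraction of subsets that cost less than $t$.

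We use the logarithmic Sobolev inequality on the cube (see [17, Chap. 10]). Let $\sigma$ be uniform on $\{-1,1\}^V$, let $\sigma^v$ be $\sigma$ with coordinate $v$ reversed, and put $D_vf(\sigma)=(f(\sigma)-f(\sigma^v))/2$. Then
$$\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le2\sum_v\mathbb E[(D_vf)^2].$$
Its application to functions of small support is a standard Faber–Krahn argument (cf. [11]). Each $D_v$ is an orthogonal projection, and $L=\sum_vD_v$ multiplies each multilinear monomial by its degree.

*Proof (of Lemma 1).* Let the graph have $\kappa\le n$ nodes, and encode subsets by sign vectors. Put
$$W=c(E),\qquad g=\mathbb E[c]-c=\tfrac12\sum_{uv\in E}c(uv)\sigma_u\sigma_v,\qquad d=\mathbb E[c]-t=\tfrac W2-t.$$
Let $A=\{c<t\}=\{g>d\}$, which is nonempty. Define
$$p=\Pr[A],\qquad\varphi=\ln(1/p),\qquad x=\mathbb E[g\mid A],\qquad\gamma=x-d>0.$$

*Claim 1.* If $\varphi>4$, then $\varphi\gamma\le4x$.

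*Proof.* Let $f=\max(g-d,0)$. Since $f$ is supported on $A$, Jensen's inequality shows that the left side of the logarithmic Sobolev inequality is at least $\varphi\,\mathbb E[f^2]$. Since $f$ is a nondecreasing 1-Lipschitz function of $g$, we have $(D_vf)^2\le D_vf\,D_vg$. Hence
$$\varphi\,\mathbb E[f^2]\le2\,\mathbb E[f\,Lg].\tag{1}$$
Here $Lg=2g$ and $fg=f^2+df$, so $(\varphi-4)\mathbb E[f^2]\le4d\,\mathbb E[f]$. By Cauchy–Schwarz, $\mathbb E[f^2]\ge\mathbb E[f]^2/p=\gamma\,\mathbb E[f]$. Thus $(\varphi-4)\gamma\le4d$, as claimed. ■

Put $C=4$ and define
$$h(z)=\begin{cases}z\,\bigl(\mathrm e\ln(1/z)/C\bigr)^C&\text{if }0<z\le\mathrm e^{-C},\\[2pt]1&\text{if }\mathrm e^{-C}\le z\le1.\end{cases}$$
This function is differentiable and concave. When $\varphi>C$, it satisfies $p\,h'(p)=(1-C/\varphi)h(p)$. Let $t'=(1+1/n)t$.

*Claim 2.* $N(t')\le(1-1/n)^{1-\kappa}\,2^\kappa h(p)$.

*Proof.* We use induction on $\kappa$. If $\varphi\le C$, which includes the case $\kappa=1$, then $h(p)=1$ and the claim is trivial. Otherwise Claim 1 gives $d\ge(1-C/\varphi)x\ge0$, so $W\ge2t$.

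Let $p_e=\Pr[A\mid e\text{ is not crossed}]$, which is the value of $p$ for the contracted graph $G/e$. Then $\sum_e\frac12c(e)(p_e-p)=\mathbb E[g\mathbf 1_A]=px$. By concavity,
$$\sum_e\tfrac12c(e)h(p_e)\le\tfrac W2h(p)+px\,h'(p)\le\bigl(\tfrac W2+d\bigr)h(p)=(W-t)h(p).\tag{2}$$
The subsets of $G/e$ are the subsets of $G$ that do not cross $e$. Therefore
$$\sum_ec(e)N_{G/e}(t')=\sum_{X:\,c(X)\le t'}(W-c(X))\ge(1-1/n)(W-t)N(t'),\tag{3}$$
where we used $t\le W-t$. Bound the left side of (3) by the induction hypothesis and (2), and divide by $(1-1/n)(W-t)$. ■

Now $N^<(t)=2^\kappa p$ and $\varphi\le(n-1)\ln2$. If $\varphi>4$, Claim 2 gives $N(t')/N^<(t)\le\mathrm e\,(\mathrm e\varphi/4)^4\le n^4$. Otherwise this ratio is at most $1/p\le\min(\mathrm e^4,2^{n-1})\le n^4$. □

We also need to know that cut costs occupy few scales.

**Lemma 2** *The positive values of $c(X)$ meet at most $2n$ of the intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$.*

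*Proof.* Otherwise $n+1$ of the intervals met have indices of the same parity. This gives sets $X_0,\dots,X_n$ with $c(X_j)>\sum_{i<j}c(X_i)$ for every $j$. Since $c(X\triangle Y)\le c(X)+c(Y)$, these $n+1$ sets are linearly independent, a contradiction. □

For a cut $X$, let $I=I(X)=\{i:c^i(X)>0\}$. Let $G_I$ be obtained by contracting every edge that has positive cost in some criterion outside $I$. Then $X$ is a cut of $G_I$, and the criteria outside $I$ vanish on $G_I$.

*Proof (of Theorem 1).* As in [1,16], we discretize the parameters. For each $X\in\mathcal S_\ell$ fix a witness $\mu$. For $i\in I$, let $s_i$ be the power of two with $s_i/2<c^i(X)\le s_i$. Scale $\mu$ so that $\max_{i\in I}\mu_is_i=1$. Then $t=c_\mu(X)>1/2$. On $G_I$ define
$$c'=\sum_{i\in I}\frac{\lceil2kn\,\mu_is_i\rceil}{2kn\,s_i}\,c^i.$$
We have $c'\ge c_\mu$ on $G_I$, so $N^<(t)\le2\ell$ for the pair $(G_I,c')$. We also have $c'(X)\le t+1/(2n)\le(1+1/n)t$.

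Among the cuts that produce a given pair $(G_I,c')$, take the one with the largest $t$. Lemma 1, applied at this value, shows that at most $n^4\ell$ cuts produce the pair.

By Lemma 2 there are $O(n^k)$ choices for $I$ and the $s_i$. The numerators in $c'$ lie in $\{0,\dots,2kn\}$ and one of them equals $2kn$, so they can be chosen in $O(n^{k-1})$ ways. The bound follows. □

### 2.2 Cuts That Are Dominated by Few Others

**Theorem 2** *For every $\ell\ge1$ and $0<\varepsilon\le1$, we have $|\mathcal D_\ell|\le\ell^{1+\varepsilon}n^{O(k^2/\varepsilon^2)}$.*

Lemma 1 produces many cuts that are cheaper in a weighted sum. We now need many cuts that are cheaper in every criterion at once.

**Lemma 3** *Let $b_1,\dots,b_k>0$ and $0<\eta\le1/12$. Put*
$$\mathcal A=\{X\subseteq V:c^i(X)<b_i\ \text{for all }i\},\qquad\mathcal F=\{X\subseteq V:c^i(X)\le(1+\eta)b_i\ \text{for all }i\}.$$
*Then $|\mathcal F|\le|\mathcal A|^{1+24\eta}\,n^{O(k^2/\eta^2)}$.*

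Given $X\in\mathcal F$, we will contract random edges outside $\delta(X)$ and then draw a random subset of the contracted graph, much as in the Edwards–Sokal coupling [10]. As in Karger's interleaving argument [14], each criterion has its own contraction process. A fixed point argument chooses the $k$ stopping times so that the new subset falls just below all the relevant budgets.

We first prove two auxiliary lemmas. Fix a cost function $c$ and a number $\theta>0$, and call $S\subseteq V$ *light* if $c(S)\le\theta$. A subset $X$ *survives* an edge set $R$ if $\delta(X)\cap R=\emptyset$. The surviving subsets form a subspace. Let $\Gamma(R)$ be the span of the light sets that survive $R$.

**Lemma 4** *For $\alpha\ge1$, at most $n^{O(\alpha)}|\Gamma(R)|$ subsets of cost at most $\alpha\theta$ survive $R$.*

*Proof.* We use the cut counting theorem of Fung, Hariharan, Harvey and Panigrahi [12]: if the ends of every edge in a set $B$ have edge connectivity at least $\theta$, then the cuts of cost at most $\alpha\theta$ have $O(n^{2\alpha})$ distinct intersections with $B$. By adding edges of tiny cost, we get a bound $n^{O(\alpha)}$ for any set $B$ of node pairs with this connectivity.

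Take a Gomory–Hu tree [13] of $G/R$, and let $B$ be its set of edges of value greater than $\theta$. If $X$ and $X'$ separate the same pairs of $B$, then $X\triangle X'$ crosses only tree edges of value at most $\theta$. It is therefore a sum of light fundamental cuts and possibly the light set $V$, so it belongs to $\Gamma(R)$. □

**Lemma 5** *Activate each light set independently, with arbitrary probabilities. Let $Y$ be a uniform element of the span of the active sets. Then $Y$ crosses each edge with probability at most $1/2$. Moreover, $\operatorname{Var}w(Y)\le\theta\,\mathbb E[w(Y)]$ for every cost function $w$ with $0\le w\le c$.*

*Proof.* Condition on the active sets, and let $U$ be the union of their edge sets $\delta(S)$. The indicator of $e\in\delta(Y)$ is a linear functional of $Y$. It is a fair bit if $e\in U$, and zero otherwise. So the conditional mean of $w(Y)$ is $w(U)/2$.

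Any two of these fair bits are equal or independent. A class of edges with equal bits lies in $\delta(S)$ for some active $S$, so its $w$-cost is at most $\theta$. The conditional variance is thus at most $\theta w(U)/4$.

Let $a_S\le\theta$ be the decrease in $w(U)$ when $S$ is made inactive. Then $\sum_Sa_S\le w(U)$. The Efron–Stein inequality [4, Chap. 3] gives
$$\operatorname{Var}w(U)\le\mathbb E\sum_Sa_S^2\le\theta\,\mathbb E[w(U)].$$
Hence $\operatorname{Var}w(Y)\le\theta\,\mathbb E[w(U)]/2=\theta\,\mathbb E[w(Y)]$. □

*Proof (of Lemma 3).* Scale the criteria so that every $b_i=1$. Define light sets using $c=\sum_ic^i$ and $\theta=\eta^2/(4k)$.

For $1\le i\le k$ and integers $s\ge1$, let $R_{i,s}$ contain each edge $e$ with probability $1-2^{-c^i(e)}$, all choices being independent. For $\tau\in\mathbb Z_+^k$ put
$$R(\tau)=\bigcup_i\bigcup_{s\le\tau_i}R_{i,s},\qquad|\tau|=\sum_i\tau_i,\qquad\tau^+=\tau+(1,\dots,1).$$
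A subset $Y$ survives $R(\tau)$ with probability $2^{-c_\tau(Y)}$.

Let $a_\tau(R)$ count the sets $Y\in\mathcal A$ that survive $R$ and satisfy $c_\tau(Y)\ge(1-2\eta)|\tau|$. Then
$$\mathbb E[a_\tau(R(\tau))]\le2^{-(1-2\eta)|\tau|}|\mathcal A|.\tag{4}$$
Call a pair $(R,R')$ of edge sets *$\tau$-good* if $|\Gamma(R')|\le2a_\tau(R)$.

Fix $X\in\mathcal F$, and put $R_X(\tau)=R(\tau)\setminus\delta(X)$.

*Claim 3.* With probability one, some $\tau$ has both of the following properties:

(a) the pair $(R_X(\tau),R_X(\tau^+))$ is $\tau$-good;

(b) some $Y\in\mathcal A$ with $c_\tau(\delta(Y)\setminus\delta(X))\ge|\tau|/4$ survives $R_X(\tau)$.

*Proof.* With probability one there is an integer $M\ge1$ such that, for every $i$, the set $\bigcup_{s\le M}R_{i,s}$ contains all edges of positive $c^i$-cost. Fix such an outcome.

For each light set $S$, consider the indicator that $S$ survives $R_X(\tau)$, as a function of $\tau$. Extend it to real $u\in[0,M]^k$ by multilinear interpolation on each unit cube. Use these values as activation probabilities in Lemma 5, and call the resulting random set $Y_u$. The functions $m_i(u)=\mathbb E[c^i(Y_u)]$ are continuous, and by Lemma 5,
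$$\mathbb E\bigl[c^i(\delta(Y_u)\cap\delta(X))\bigr]\le(1+\eta)/2.\tag{5}$$
If $u_i=M$, then every edge of positive $c^i$-cost crossed by $Y_u$ lies in $\delta(X)$. In that case $m_i(u)<1-\eta$.

Apply Brouwer's theorem to the map whose $i$th coordinate is the projection of $u_i+m_i(u)-(1-\eta)$ onto $[0,M]$. At a fixed point $u$ no coordinate equals $M$. Hence, for every $i$,
$$m_i(u)\le1-\eta,\quad\text{with equality if }u_i>0.\tag{6}$$

Let $\tau=\lfloor u\rfloor$. Every active set survives $R_X(\tau)$, so $Y_u$ does too. Every light set that survives $R_X(\tau^+)$ is active. Therefore $Y_u$ takes each value with probability at most $1/|\Gamma(R_X(\tau^+))|$.

By Lemma 5 and (6), each of the $2k$ variables $c^i(Y_u)$ and $c^i(\delta(Y_u)\setminus\delta(X))$ has variance at most $\theta$. By Chebyshev's inequality, they all differ from their means by less than $\eta$ with probability at least $1-2k\theta/\eta^2=1/2$. When this happens, $Y_u\in\mathcal A$. Moreover, for every $i$ with $\tau_i>0$, (5) and (6) then give
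$$c^i(Y_u)\ge1-2\eta,\qquad c^i(\delta(Y_u)\setminus\delta(X))\ge\tfrac12-3\eta\ge\tfrac14.$$
This event comprises at least $|\Gamma(R_X(\tau^+))|/2$ distinct values of $Y_u$, which proves (a). Any one of these values proves (b). ■

For a given $\tau$, property (b) has probability at most $|\mathcal A|2^{-|\tau|/4}$. Put $T=8\log_2(2\cdot13^k|\mathcal A|)$. Since $\sum_{s\ge0}2^{-s/8}<13$, the probability that (b) holds for some $|\tau|>T$ is at most $|\mathcal A|2^{-T/8}13^k=1/2$. By Claim 3, with probability at least $1/2$, property (a) holds for some $|\tau|\le T$.

The pair $(R_X(\tau),R_X(\tau^+))$ is distributed as $(R(\tau),R(\tau^+))$ conditioned on $X$ surviving $R(\tau^+)$. The conditioning event has probability at least $2^{-(1+\eta)(|\tau|+k)}$. Let $\mathcal E_\tau$ be the event that $(R(\tau),R(\tau^+))$ is $\tau$-good, and note that it does not depend on $X$. Summing over $X\in\mathcal F$ gives
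$$\frac{|\mathcal F|}2\le\sum_{|\tau|\le T}2^{(1+\eta)(|\tau|+k)}\;\mathbb E\Bigl[\mathbf 1_{\mathcal E_\tau}\cdot\bigl|\{X\in\mathcal F:X\text{ survives }R(\tau^+)\}\bigr|\Bigr].$$

Every $X\in\mathcal F$ has $c(X)\le2k=(8k^2/\eta^2)\theta$. By Lemma 4, on the event $\mathcal E_\tau$ the number of survivors is at most $n^{O(k^2/\eta^2)}a_\tau(R(\tau))$. With (4), this yields
$$|\mathcal F|\le n^{O(k^2/\eta^2)}\,(T+1)^k\,2^{3\eta T}\,|\mathcal A|.$$
The lemma follows, since $T=O(n+k)$ and $2^{3\eta T}=(2\cdot13^k|\mathcal A|)^{24\eta}$. □

*Proof (of Theorem 2).* Let $\eta=\varepsilon/24$ and $X\in\mathcal D_\ell$. For $i\in I=I(X)$, let $b_i$ be the largest power of $1+\eta$ not exceeding $c^i(X)$. Apply Lemma 3 to $G_I$ with the criteria in $I$. Every cut in $\mathcal A$ dominates $X$, so $|\mathcal A|\le2\ell$. Hence $X$ lies in a family $\mathcal F$ of size at most $(2\ell)^{1+\varepsilon}n^{O(k^2/\varepsilon^2)}$ that depends only on $(I,b)$. By Lemma 2, there are $(O(n/\eta))^k$ choices for $(I,b)$. □

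Both $\mathcal S_\ell$ and $\mathcal D_\ell$ contain the $\ell$ cheapest cuts for $\sum_ic^i$, when that many cuts exist. So neither family admits a bound sublinear in $\ell$.

For $\mathcal D_\ell$ and fixed $k\ge2$, the factor $\ell$ must even be multiplied by the lower bound $\Omega(n^k)$ of [3]. Join two nodes by $k$ internally disjoint paths of $r$ edges each. Give an edge $e$ of the $i$th path the $i$th unit vector plus $(a_e,1-a_e,0,\dots,0)/(2k)$ as its cost, with generic $a_e\in(0,1)$. The $r^k$ cuts that cross each path once are pairwise incomparable and have all costs at most $3/2$. Every other cut has some cost at least $2$.

Now attach $j$ pendant nodes by edges of sufficiently small positive cost. Each of the $r^k$ cuts has $2^j$ extensions, and each extension is dominated by fewer than $2^{j+1}$ cuts. Thus $|\mathcal D_\ell|$ can be $\Omega(\ell n^k)$ for all $\ell\le2^{n/2}$.

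### 2.3 Algorithms for Listing the Cuts

Here $k$ is fixed, parallel edges are merged, and we count arithmetic operations.

**Proposition 1** *A list of cuts containing $\mathcal S_\ell$ can be computed deterministically in time $\ell\,n^{O(k)}$.*

*Proof.* The rounding in the proof of Theorem 1 works for any $s_i$ with $s_i/2<c^i(X)\le s_i$. One of the numbers $2^jc^i(e)$, with $e\in E$ and $0\le j\le\lceil\log_2m\rceil$, has this property. Generate all $n^{O(k)}$ resulting pairs $(G_I,c')$. For each pair, list the $n^4\ell$ cheapest cuts with polynomial delay [18]. □

**Proposition 2** *The family $\mathcal D_\ell$ can be computed deterministically in time polynomial in $n$ and $\ell$.*

*Proof.* Let $X\in\mathcal D_\ell$. Put $\mu_i=1/c^i(X)$ for $i\in I(X)$, and take the other $\mu_i$ very large. Every cut of $c_\mu$-cost less than $1$ dominates $X$, so $N^<(1)\le2\ell$ for $c_\mu$. Apply Lemma 3 with one criterion and $\eta=1/12$ a total of $O(1+\log k)$ times. This gives $N(k)\le\ell'$, where $\ell'=(n\ell)^{O(1)}$. Since $c_\mu(X)\le k$, we conclude that $\mathcal D_\ell\subseteq\mathcal S_{\ell'}$.

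Compute a list containing $\mathcal S_{\ell'}$, and keep the cuts that have fewer than $\ell$ dominators in the list. This keeps all of $\mathcal D_\ell$. If a cut has at least $\ell$ dominators, then the $\ell$ cheapest of them under $\sum_ic^i$ belong to $\mathcal D_\ell$, by transitivity of domination. They are in the list, so the cut is discarded. □

## 3 Extensions

### 3.1 Cost Functions of Arbitrary Sign

Following [1, Sect. 3.1], let $c^1,\dots,c^k:E\to\mathbb R$ have arbitrary signs. In the definition of $\mathcal S_\ell$, let $\mu$ range over all vectors in $\mathbb R^k$ for which $c_\mu$ is nonnegative on every edge.

**Theorem 3** *In this setting, for fixed $k$, we have $|\mathcal S_\ell|=O(\ell\,m^{2k}n^{k+4})$.*

*Proof.* Scale a witness $\mu$ for $X\in\mathcal S_\ell$ so that $c_\mu(X)=1$. Put
$$c'(e)=\min\{1,\lceil mn\,c_\mu(e)\rceil/(mn)\}.$$
Then $c'(X)\le1+1/n$, and $c'(Y)<1$ implies $c_\mu(Y)<1$. By Lemma 1, at most $n^4\ell$ cuts produce the same $c'$. The function $c'$ is determined by the position of $\mu$ relative to the $O(m^2n)$ hyperplanes $c_\mu(e)=j/(mn)$, $0\le j\le mn$. Their arrangement has $O((m^2n)^k)$ faces. □

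### 3.2 Hypergraphs

Now let the edges be subsets of $V$ of size between $2$ and $\rho$. A set $X$ crosses an edge if the edge meets both $X$ and $V\setminus X$. The criteria are again nonnegative, and no cut has all its costs zero. Since we count node sets, some bound on the rank is necessary: if $V$ is the only edge, then every cut is optimal.

**Theorem 4** *Fix $k$ and $\rho\ge2$, and let $C=11\rho(8\rho)^{\rho/2}$. In a hypergraph of rank at most $\rho$, for all $\ell\ge1$ and $0<\varepsilon\le1$,*
$$|\mathcal S_\ell|=O(\ell\,n^{2k-1+C})\qquad\text{and}\qquad|\mathcal D_\ell|\le\ell^{1+\varepsilon}n^{O(1/\varepsilon^2)}.$$

Replacing each edge by a clique, as in [1], changes cut costs by a constant factor. This can change ranks drastically, so we adapt the proofs themselves.

*Proof.* Put $q_e=2^{1-|e|}$ and $q=2^{1-\rho}$. Lemma 2 holds unchanged.

*The bound on $\mathcal S_\ell$.* We show that $N((1+q/n)t)=O(n^C)N^<(t)$ for $t>0$. Keep the notation of Lemma 1, and put $Q=\sum_ec(e)q_e$. Now $\mathbb E[c]=W-Q$, $d=W-Q-t$, and
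$$g=\sum_ec(e)q_e\sum_{\substack{\emptyset\ne P\subseteq e\\|P|\text{ even}}}\ \prod_{v\in P}\sigma_v.$$
Inequality (1) still holds, but $Lg$ need not be a multiple of $g$.

*Claim 4.* If $\varphi>C$, then $\varphi\gamma\le Cx$.

*Proof.* The coefficients of $g$ are nonnegative. Hence each integer moment $\mathbb E[g^j]$ is nonnegative, and it is nondecreasing in these coefficients. In particular, $\|Lg\|_r\le\rho\|g\|_r$ for even $r$.

Let $T_a$ multiply each monomial of degree $j$ by $a^j$. The hypercontractive inequality [17, Chaps. 9–10] states that $\|T_af\|_r\le\|f\|_s$ for $1<s\le r$ and $a=\sqrt{(s-1)/(r-1)}$. Apply it to $f=T_{1/a}g$ and use the monotonicity of moments. For even $s$, we obtain
$$\|g\|_r\le\Bigl(\frac{r-1}{s-1}\Bigr)^{\rho/2}\|g\|_s.\tag{7}$$

Let $j$ be the largest odd integer not exceeding $\varphi/(2\rho)$, and let $s=j-1$. Since $\varphi\ge16\rho$, we have $j\ge7$ and $s-1\ge\varphi/(4\rho)$. Write $g_+=\max(g,0)$. From $\mathbb E[g^j]\ge0$ we get
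$$\mathbb E[g_+^j]\ge\tfrac12\|g\|_j^j\ge\tfrac12\|g\|_s^j.$$
We have $x\ge0$, because $A$ is an upper level set of a function with mean zero. So $g_+\le x$ outside $A$. By Cauchy–Schwarz and (7),
$$\mathbb E[g_+^j]\le x^j+\sqrt p\,\|g\|_{2j}^j\le x^j+\mathrm e^{-\varphi/2}3^{\rho j/2}\|g\|_s^j\le x^j+\tfrac14\|g\|_s^j.$$
It follows that $\|g\|_s\le2x$. Let $r$ be the even integer in $[\varphi,\varphi+2)$. By (7), $\|g\|_r\le2(8\rho)^{\rho/2}x$.

Finally, take $f=\max(g-d,0)$. Inequality (1) and Hölder's inequality give
$$\varphi\|f\|_2\le2\|\mathbf 1_ALg\|_2\le2p^{1/2-1/r}\|Lg\|_r.$$
Since $\|f\|_2\ge\gamma\sqrt p$ and $p^{-1/r}\le\mathrm e$, we conclude that $\varphi\gamma\le2\mathrm e\rho\|g\|_r\le Cx$. ■

Define $h$ with the new value of $C$, and put $t'=(1+q/n)t$. Contracting $e$ multiplies the number of subsets by $q_e$, and $\sum_ec(e)q_e(p_e-p)=px$. So for $\varphi>C$, inequality (2) becomes
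$$\sum_ec(e)q_eh(p_e)\le(Q+d)h(p)=(W-t)h(p).$$
Inequality (3) still holds, because $d\ge0$ gives $qt\le qW\le Q\le W-t$. Claim 2 follows as before, and $h(p)/p=O(n^C)$. The proof of Theorem 1 now applies, with $2kn$ replaced by $2kn/q$.

*The bound on $\mathcal D_\ell$.* For Lemma 4, replace each edge $e$ of the contracted hypergraph by a clique with edge costs $c(e)/(|e|-1)$. As shown in [1], the resulting cut function $\hat c$ satisfies $c\le\hat c\le\rho c$. Sets that are light for $\hat c$ are light for $c$. So Lemma 4 holds with $n^{O(\rho\alpha)}$.

For Lemma 5, observe that if $Y$ crosses $e$, then exactly half of the even subsets of $e$ meet $Y$ in an odd number of nodes. If $Y$ does not cross $e$, none do. Hence
$$w(Y)=\sum_e\ \sum_{P\subseteq e,\ |P|\text{ even}}2^{2-|e|}w(e)\,\mathbf 1\bigl[\,|P\cap Y|\text{ is odd}\,\bigr].$$
Each indicator is a linear functional of $Y$. The proof of the variance bound therefore applies, with the pairs $(e,P)$ in place of edges. The functional for $P=\emptyset$ vanishes, so $Y$ crosses each edge with probability at most $1-q$.

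In the proof of Lemma 3, take $\eta\le q/6$. The right side of (5) becomes $(1-q)(1+\eta)$, which is still less than $1-\eta$. Claim 3 then holds with $q/2\le q-3\eta$ in place of $1/4$. Take
$$T=(4/q)\log_2(2K^k|\mathcal A|),\qquad K=(1-2^{-q/4})^{-1}.$$
The same summation gives $|\mathcal F|\le|\mathcal A|^{1+12\eta/q}n^{O(1/\eta^2)}$. The proof of Theorem 2, with $\eta=q\varepsilon/12$, completes the argument. □
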